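# A Two-step Proof of the Cost Bound for Cost-sensitive One-versus-one Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive one-versus-one (CSOVO) classification trains a weighted binary classifier for every pair of labels and predicts by voting. Its main guarantee, due to Lin (2014), bounds the expected cost in excess of the minimum by twice the sum of the weighted binary errors. The original proof sorts the costs, imports a counting lemma, and sums by parts. In this paper, we give a self-contained proof that needs none of these steps. It consists of one application of the pigeonhole principle and one addition of two cost differences. The proof yields the constant 1 in place of 2, which is optimal for every number of classes.

**Keywords:** cost-sensitive classification, one-versus-one, reduction, tournament

## 1. Introduction

A diagnostic system that confuses two mild diseases does less harm than one that mistakes a severe disease for a mild one. Cost-sensitive classification models this difference by attaching a cost to each possible prediction. The CSOVO algorithm of Lin (2014) handles such costs by learning, for every pair of labels, which of the two is cheaper. The learned answers may be wrong and may even form cycles. One therefore needs a guarantee that voting cannot turn cheap binary mistakes into an expensive multiclass mistake.

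Lin (2014, Theorem 9) gave this guarantee, which is the main theorem about the reduction. The proof follows the analysis of weighted all-pairs (WAP; Beygelzimer et al., 2005). It splits the sorted labels at each cost level and quotes a lower bound on the number of mistakes across each split. The theorem also follows from the WAP bound itself, which rests on the same count. These are the only earlier proofs that we know.

In this paper, we show that it suffices to look at two binary classifiers per example. The label with the most votes reaches the cheapest label in at most two pairwise wins. The weighted errors on those comparisons already pay for the whole excess cost.

The ingredients have appeared elsewhere. The two-step property is the classical theorem on kings in tournaments (Landau, 1953), which we reprove in full. Ajtai et al. (2015, Theorem 3.1) used the same reasoning for comparisons that can err only between nearby values, and Anshelevich et al. (2015) used it to bound the distortion of Copeland voting. Adding cost differences along a chain of wins underlies the analysis of the filter tree (Beygelzimer et al., 2009, Theorem 2). Our contribution is the observation that these ideas remove the level-by-level count from the analysis of CSOVO.

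Section 2 states the setup and the theorem to be proved, and Section 3 proves the two-step property. Section 4 completes the proof and compares it with the earlier analyses. We conclude in Section 5.

## 2. Problem Setup

We keep the notation of Lin (2014). The input space is $\mathcal X$ and the label space is $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. We write $\mathcal E$ for expectation, $[\![\cdot]\!]$ for the indicator, and $t_+=\max(t,0)$. All classifiers are measurable.

**Definition 1** *(cost-sensitive classification) Examples $(\mathbf x,y,\mathbf c)\in\mathcal X\times\mathcal Y\times\mathbb R^K$ are drawn from a distribution $\mathcal D_c$ and satisfy $\mathbf c[y]=c_{\min}\equiv\min_\ell\mathbf c[\ell]$. The expected cost of $g\colon\mathcal X\to\mathcal Y$ is*

$$E(g,\mathcal D_c)=\mathcal E\,\mathbf c[g(\mathbf x)].$$

**Definition 2** *(CSOVO) For $i<j$, let $\mathcal D^{(i,j)}_{\mathrm{CSOVO}}$ be the distribution of the weighted binary example*

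$$(\mathbf x,z,w)=\Big(\mathbf x,\ \operatorname*{argmin}_{\ell\in\{i,j\}}\mathbf c[\ell],\ \big|\mathbf c[i]-\mathbf c[j]\big|\Big).$$

*A binary classifier $g_b^{(i,j)}\colon\mathcal X\to\{i,j\}$ has weighted error*

$$E\big(g_b^{(i,j)},\mathcal D^{(i,j)}_{\mathrm{CSOVO}}\big)=\mathcal E\Big(w\cdot[\![g_b^{(i,j)}(\mathbf x)\ne z]\!]\Big).$$

*Given one such classifier for each pair, the voting classifier $g$ returns a label $\ell$ that maximizes*

$$V(\ell)=\sum_{i<j}[\![g_b^{(i,j)}(\mathbf x)=\ell]\!].$$

*All ties may be broken arbitrarily.*

Theorem 9 of Lin (2014) states that for every $\mathcal D_c$ and every family of binary classifiers,

$$E(g,\mathcal D_c)-\mathcal E\,c_{\min}\ \le\ 2\sum_{i<j}E\big(g_b^{(i,j)},\mathcal D^{(i,j)}_{\mathrm{CSOVO}}\big).\tag{1}$$

As in that statement, the left-hand side is understood to be well defined. We make no further assumption.

## 3. Two-step Comparison

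Fix an input $\mathbf x$. For distinct labels $p$ and $q$, we say that $p$ *beats* $q$ if the classifier for that pair outputs $p$. We write $p\to q$ if $p$ beats $q$ or $p=q$.

**Theorem 3 (two-step property; Landau, 1953)** *If $V(k)\ge V(y)$, then some label $m$ satisfies $k\to m\to y$.*

**Proof** There are $V(k)+1$ labels $m$ with $k\to m$, and $K-V(y)$ labels $m$ with $m\to y$. These counts add up to more than $K$, so some label is counted twice. ■

## 4. Cost-Sensitive One-Versus-One

We first prove the cost bound. The later subsections discuss it and are not needed for its proof.

### 4.1. Theoretical Guarantee

**Theorem 4 (cost bound)** *For every $\mathcal D_c$ and every family $\{g_b^{(i,j)}\}_{i<j}$, the voting classifier satisfies*

$$E(g,\mathcal D_c)-\mathcal E\,c_{\min}\ \le\ \sum_{i<j}E\big(g_b^{(i,j)},\mathcal D^{(i,j)}_{\mathrm{CSOVO}}\big).\tag{2}$$

*In particular, (1) holds.*

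**Proof** Fix an example $(\mathbf x,y,\mathbf c)$ and let $k=g(\mathbf x)$. A binary classifier that chooses $p$ over $q$ incurs weighted error $(\mathbf c[p]-\mathbf c[q])_+$. The total weighted error on the example is therefore

$$L=\sum_{p\to q}(\mathbf c[p]-\mathbf c[q])_+,$$

where the terms with $p=q$ vanish. If $k=y$, then $\mathbf c[k]-c_{\min}=0\le L$. Otherwise, take $k\to m\to y$ from Theorem 3. The ordered pairs $(k,m)$ and $(m,y)$ are distinct, so

$$\mathbf c[k]-c_{\min}=(\mathbf c[k]-\mathbf c[m])+(\mathbf c[m]-\mathbf c[y])\le L.$$

Taking expectations gives (2). ■

The constant in (2) cannot be lowered for any $K$. Concentrate $\mathcal D_c$ on one example with $\mathbf c=(0,1,\dots,K-1)$, and let each binary classifier choose the label that comes first in the list $2,1,3,\dots,K$. Label 2 wins the vote. The only mistake is on the pair $\{1,2\}$, so both sides of (2) equal 1.

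### 4.2. Comparison with the Original Proof

The original proof sorts the labels so that $\mathbf c[1]\le\dots\le\mathbf c[K]$. It then invokes a result of Beygelzimer et al. (2005): if $k$ wins the vote and $\ell<k$, at least $\lceil\ell/2\rceil$ pairs $i\le\ell<j$ are decided in favor of $j$. Splitting every weight into gaps between consecutive costs and regrouping gives

$$L\ \ge\ \sum_{\ell=1}^{k-1}\lceil\ell/2\rceil\,\big(\mathbf c[\ell+1]-\mathbf c[\ell]\big).\tag{3}$$

The proof finishes by dropping the ceilings, summing by parts, and discarding all but one term.

The constant 1 is already implicit in (3), because $\lceil\ell/2\rceil\ge1$. That shortcut, however, keeps the sorting, the splitting of weights, and the need for a lemma about mistakes across each level. The proof in Subsection 4.1 removes all three. It does not count mistakes, and its only combinatorial step is the two-sentence proof of Theorem 3.

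### 4.3. Regret Guarantee

When the costs are noisy, even the best binary classifiers can have a large weighted error. A bound on the *regret*

$$R(h,\mathcal D)=E(h,\mathcal D)-\inf_{h'}E(h',\mathcal D)$$

is then more informative, where the infimum ranges over all classifiers for the task. Such a bound follows from Theorem 4 by the standard device of conditioning on $\mathbf x$, used for instance by Beygelzimer et al. (2009). For earlier regret analyses of pairwise reductions, see also Beygelzimer et al. (2008).

**Theorem 5 (regret bound)** *If the costs are integrable, then*

$$R(g,\mathcal D_c)\ \le\ \sum_{i<j}R\big(g_b^{(i,j)},\mathcal D^{(i,j)}_{\mathrm{CSOVO}}\big).$$

**Proof** Let $\bar{\mathbf c}=\mathcal E(\mathbf c\mid\mathbf x)$. Then

$$R(g,\mathcal D_c)=\mathcal E\Big(\bar{\mathbf c}[g(\mathbf x)]-\min_\ell\bar{\mathbf c}[\ell]\Big).$$

The weighted error of $h\colon\mathcal X\to\{i,j\}$ on an example is $\mathbf c[h(\mathbf x)]-\min(\mathbf c[i],\mathbf c[j])$. Its second term does not depend on $h$, so

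$$R\big(h,\mathcal D^{(i,j)}_{\mathrm{CSOVO}}\big)=\mathcal E\Big(\bar{\mathbf c}[h(\mathbf x)]-\min(\bar{\mathbf c}[i],\bar{\mathbf c}[j])\Big).$$

The claim is thus (2) applied to the distribution of $(\mathbf x,\operatorname{argmin}_\ell\bar{\mathbf c}[\ell],\bar{\mathbf c})$. ■

### 4.4. A Sibling Guarantee: Weighted All-pairs

WAP replaces the weight $|\mathbf c[i]-\mathbf c[j]|$ in Definition 2 by $|\mathbf v[i]-\mathbf v[j]|$, where

$$\mathbf v[i]=\int_{c_{\min}}^{\mathbf c[i]}\frac{dt}{|S_t|},\qquad S_t=\{\ell:\mathbf c[\ell]\le t\}.$$

For the resulting distributions, Beygelzimer et al. (2005) proved

$$E(g,\mathcal D_c)-\mathcal E\,c_{\min}\ \le\ 2\sum_{i<j}E\big(g_b^{(i,j)},\mathcal D^{(i,j)}_{\mathrm{WAP}}\big).\tag{4}$$

These weights explain where the counting lemma comes from. WAP divides the weight at level $t$ by $|S_t|$, so its analysis must find $|S_t|/2$ mistakes at that level. CSOVO makes no such division, and a single chain of wins suffices. Appendix A gives a short proof of the count and of (4), so that the two arguments can be compared in full.

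## 5. Conclusion

We proved the CSOVO cost bound for arbitrary real costs, arbitrary binary classifiers, and arbitrary tie-breaking, with the optimal constant. The pigeonhole principle connects the predicted label to the cheapest one in at most two steps, and the cost differences along those steps sum to the excess cost. The same addition works along any chain of distinct labels. Hence (2) also holds for every decoding rule whose output reaches all other labels through pairwise wins.

## Appendix A. Proof of the Weighted All-pairs Bound

Both results in this appendix are due to Beygelzimer et al. (2005). Neither is used in the proofs of Theorems 3–5.

**Theorem 6 (wins across a split)** *Let $k$ maximize $V$, and let $S\subseteq\mathcal Y\setminus\{k\}$. Then at least $|S|/2$ pairs $(p,q)$ satisfy $p\notin S$, $q\in S$ and $p\to q$.*

**Proof** Let $T=S\cup\{k\}$ and $U=\mathcal Y\setminus T$. A label of $T$ wins $|S|/2$ comparisons within $T$ on average, so some $r\in T$ wins at least that many. If $r=k$, these wins are the required pairs. Otherwise $r\in S$. Let $\alpha$ count the labels of $S$ that $k$ beats, and let $\beta$ count the labels of $U$ that beat $r$. Then

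$$|S|/2+|U|-\beta\ \le\ V(r)\ \le\ V(k)\ \le\ \alpha+|U|.$$

Thus $\alpha+\beta\ge|S|/2$. The pairs counted by $\alpha$ and $\beta$ have the required form, and they are distinct because $k\notin U$. ■

**Proof of (4)** Fix an example and let $k=g(\mathbf x)$. Its total WAP-weighted error is

$$\sum_{p\to q}(\mathbf v[p]-\mathbf v[q])_+=\int_{c_{\min}}^{\infty}\frac{\big|\{(p,q):p\notin S_t,\ q\in S_t,\ p\to q\}\big|}{|S_t|}\,dt.$$

For $c_{\min}\le t<\mathbf c[k]$, the set $S_t$ is nonempty and omits $k$, so the integrand is at least $1/2$ by Theorem 6. The integral is therefore at least $(\mathbf c[k]-c_{\min})/2$. Taking expectations gives (4). ■
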